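\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Analysis of Localized Work Stealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In localized work stealing, a free processor tries to recover its own work before it steals at random. For independent serial tasks arranged in binary trees, Suksompong, Leiserson, and Schardl proved that the expected running time is $T_1/P+O(T_\infty\lg P)$ under their ``even distribution of free agents assumption'' and $T_1/P+O(T_\infty P)$ without it. We give a short, self-contained proof of both bounds and of their high-probability versions. It uses no rounds and no delay sequences: one moment estimate, valid for any way of choosing victims, is followed by a deterministic count. In the same model, the proof also gives expected running time $T_1/P+O(T_\infty+\sqrt{T_1T_\infty/P})$ without the assumption.
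\end{abstract}

\section{Introduction}

Blumofe and Leiserson \cite{BL} showed that randomized work stealing runs a fully strict computation of work $T_1$ and span $T_\infty$ on $P$ processors in expected time $T_1/P+O(T_\infty)$. They used a delay-sequence argument. Arora et al.\ \cite{ABP} and Tchiboukdjian et al.\ \cite{TGT} later gave analyses by potential functions, and Gu et al.\ \cite{GNS} gave one by a Chernoff bound and a union bound over paths. In all of these, thieves choose their victims uniformly.

To exploit locality, Suksompong, Leiserson, and Schardl \cite{SLS} let a free processor first \textit{steal back} from the processors that hold its work (see also \cite{S}). Their main theorem \cite[Theorem~1]{SLS} concerns independent serial tasks arranged in binary trees. It states that under the even distribution of free agents assumption, the number of steal attempts is $O(PT_\infty\lg P)$ in expectation and $O(P\lg P\,(T_\infty+\lg(P/\epsilon)))$ with probability at least $1-\epsilon$. Their proof, the only one we know of, cuts the execution into rounds separately for each processor, using a weighted count of the two kinds of steal. It then invokes the delay-sequence argument of \cite{BL} for each processor, and rescales and recombines the $P$ resulting tail bounds.

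We prove this theorem directly, together with its companions \cite[Theorems~2--4]{SLS}, which give the running time and the bounds without the assumption. All of the probability is placed in one random variable $\Lambda$, which is $O(T_\infty)$ in expectation and has an exponential tail however victims are chosen. We then show that \textit{every} execution satisfying the assumption makes $O(\Lambda P\lg P)$ attempts. With a few more lines, we obtain near-perfect linear speedup for $P\ll T_1/T_\infty$ without the assumption, and we extend the main theorem to the hashing variant proposed in \cite{SLS}. The amortized bounds in terms of task sizes \cite[Section~4]{SLS} are separate results, which we do not revisit.

Several ingredients are borrowed. From \cite{SLS} we keep the ideas of following each processor's last task, of summing a harmonic series over the finishing order, and of charging outdated list entries to general steals. Summing over all paths is as in \cite{GNS}, and a step-by-step treatment of a varying number of thieves appears in \cite{TGT}. The exponential moment in Lemma~\ref{lem:moment} is a standard device \cite{F}; Kuszmaul and Qi \cite{KQ} used an inequality of this type to analyze contention in work stealing.

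Section~\ref{sec:model} fixes the model, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:other} treats hashing, and Section~\ref{sec:conclusion} lists two open questions.

\section{Localized Work-Stealing Algorithm}
\label{sec:model}

We work in the setting of \cite{SLS}. Each of $P\geq2$ processors owns a possibly empty binary tree whose leaves are independent \textit{serial tasks}. A task takes a positive integer number of steps, its \textit{size}, and an internal node takes one step. The work $T_1$ is the total duration of the nodes. The span $T_\infty$ is the largest size plus the height of the binary tree obtained by joining the $P$ roots. The \textit{path} of a task runs from the root of its processor's tree to the task, both included. We need only two consequences of these definitions: there are at most $2^{T_\infty}$ tasks, and the nodes of each path have total duration at most $T_\infty$.

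Each processor starts at its own root, if it has one. (Handing out the roots takes $O(\lg P)=O(T_\infty)$ steps, which we ignore.) A \textit{busy} processor has a current node and a deque. On finishing an internal node, it makes one child current and pushes the other onto the bottom of its deque. On finishing a task, it pops its next current node from the bottom, or becomes \textit{free} if the deque is empty.

In each step, every free processor makes one steal attempt, and then every processor that began the step busy does one unit of work. If a nonempty deque is targeted, an arbitrary one of its thieves takes the top node as its current node, and the others fail. Hence the running time $T_P$ and the number $A$ of attempts satisfy
\begin{equation}\label{eq:time}
T_P=(T_1+A)/P.
\end{equation}

Each processor $i$ keeps a list, without repetitions, that includes all other processors working on its tree. An entry is \textit{live} if that processor is working on the tree of $i$ at the start of the step, and \textit{stale} otherwise. A free processor acts as follows, using fresh independent randomness.
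\begin{itemize}
\item If its list is nonempty, it makes a \textit{steal-back}, aimed at a uniformly random entry. We call the steal-back live or stale according to that entry. A stale steal-back does nothing except delete the entry.
\item Otherwise it makes a \textit{general steal}, aimed at a uniformly random processor. If it obtains a node from the tree of $i$, it joins the list of $i$ at the end of the step. We use only that each busy processor is picked with probability at least $1/P$, so the choice may also be restricted to busy processors.
\end{itemize}
Both terms refer to attempts, whether or not they succeed.

\section{Exposure Argument}
\label{sec:proof}

In this section, we bound $A$. Call a processor an \textit{owner} as long as its tree is unfinished.

\begin{definition}
An execution satisfies the \textit{even distribution of free agents assumption} if, whenever $k$ owners remain, at most $cP/k$ processors are working on any one tree. Here $c$ is a fixed constant.
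\end{definition}

The version in \cite{SLS} asks for exactly $P/k$ processors per owner, and so implies ours with $c=1$.

The idea of the proof is that a task can make progress only $O(T_\infty)$ times, so its chances of making progress are unlikely to add up to much more than $T_\infty$. We pay for the steal attempts out of these chances.

Say that a step \textit{advances} a task $x$ if during the step a node on the path of $x$ is worked on, or a child of such a node is stolen. While $x$ is unfinished, the first unfinished node on its path is the current node of some processor or lies in its deque. We call this processor the \textit{holder} of $x$.

\begin{lemma}\label{lem:advance}
At most $2T_\infty$ steps advance a task $x$. Every step in which a general steal or a live steal-back picks the holder of $x$ advances $x$.
\end{lemma}

\begin{proof}
The path is worked on in at most $T_\infty$ steps. Each of its at most $T_\infty$ nodes pushes at most one child, which is stolen at most once. This proves the first claim.

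For the second, let $v$ be the first unfinished node on the path. If $v$ is current, it is worked on. Otherwise $v$ is in the holder's deque, and the top node $u$ of that deque is stolen. Since pushing $u$, the holder has worked only in the subtree of the sibling of $u$. Thus $v$ equals $u$ or lies in that subtree, and in either case the parent of $u$ is on the path. \qed
\end{proof}

Let $\F_t$ record the history before step $t$, and also which steal-backs of step $t$ are stale. Given $\F_t$, the general steals of step $t$ are still independent with their original distribution, and each live steal-back is uniform over the live entries of its list. Define
\[
p_t(x)=\Pr[\text{step $t$ advances $x$}\mid\F_t],
\qquad
\Lambda=\max_x\sum_t p_t(x).
\]
We call $\sum_tp_t(x)$ the \textit{exposure} of $x$. Some processor is busy in every step, so we may let $t$ range over $1,\dots,T_1$, with $p_t(x)=0$ after the execution ends.

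\begin{lemma}\label{lem:moment}
We have $\E[\Lambda]\leq5T_\infty$, and $\Pr[\Lambda>5T_\infty+2\ln(1/\epsilon)]\leq\epsilon$ for $0<\epsilon<1$.
\end{lemma}

\begin{proof}
Fix $x$, and let $I_t$ be the indicator that step $t$ advances $x$. Then
\[
\E[2^{-I_t}\mid\F_t]=1-p_t(x)/2\leq e^{-p_t(x)/2},
\]
so $\E\bigl[\prod_{t\leq n}2^{-I_t}e^{p_t(x)/2}\bigr]\leq1$ by induction on $n$. As $\sum_tI_t\leq2T_\infty$, this gives $\E\bigl[e^{\sum_tp_t(x)/2}\bigr]\leq4^{T_\infty}$. Summing over the at most $2^{T_\infty}$ tasks, we obtain
\[
\E\bigl[e^{\Lambda/2}\bigr]\leq8^{T_\infty}\leq e^{5T_\infty/2}.
\]
Jensen's inequality gives the first claim, and Markov's the second. \qed
\end{proof}

The main theorem now follows by counting.

\begin{theorem}\label{thm:steals}
Let $0<\epsilon<1$. Under the even distribution of free agents assumption, localized work stealing makes $O(PT_\infty\lg P)$ steal attempts in expectation, and $O(P\lg P\,(T_\infty+\lg(1/\epsilon)))$ attempts with probability at least $1-\epsilon$. Without the assumption, both bounds hold with $P$ in place of $\lg P$.
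\end{theorem}

\begin{proof}
Fix an execution. Number the processors with nonempty trees $1,2,\dots$ from the last tree finished to the first, breaking ties arbitrarily. Let $x_r$ be a task that finishes last in tree $r$.

\smallskip\noindent\textit{General steals.}
The task $x_1$ is unfinished at the start of every step. If step $t$ has $g_t\leq P$ general steals, Lemma~\ref{lem:advance} gives
\[
p_t(x_1)\geq1-(1-1/P)^{g_t}\geq1-e^{-g_t/P}\geq\frac{g_t}{2P}.
\]
Summing over $t$ shows that there are at most $2P\Lambda$ general steals.

\smallskip\noindent\textit{Stale steal-backs.}
Each deletes an entry created by a general steal, so there are at most $2P\Lambda$ of these as well.

\smallskip\noindent\textit{Live steal-backs.}
Suppose that processor $r$ makes one in step $t$, when its list has $m$ live entries. Then $x_r$ is unfinished and its holder is one of these entries, so
\begin{equation}\label{eq:back}
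p_t(x_r)\geq1/m.
\end{equation}
Processors $1,\dots,r$ are all still owners, so the assumption gives $m\leq cP/r$. Hence processor $r$ makes at most $cP\Lambda/r$ live steal-backs.

\smallskip
Writing $H_P=\sum_{r=1}^P1/r=O(\lg P)$, we conclude that
\begin{equation}\label{eq:main}
A\leq(4+cH_P)\,P\Lambda.
\end{equation}
Without the assumption we use $m\leq P$, and get $A\leq(4+P)\,P\Lambda$. All four bounds now follow from Lemma~\ref{lem:moment}. \qed
\end{proof}

\begin{theorem}\label{thm:time}
Let $0<\epsilon<1$. Under the even distribution of free agents assumption, the running time is $T_1/P+O(T_\infty\lg P)$ in expectation, and $T_1/P+O(\lg P\,(T_\infty+\lg(1/\epsilon)))$ with probability at least $1-\epsilon$. Without the assumption, both bounds hold with $P$ in place of $\lg P$.
\end{theorem}

\begin{proof}
Substitute Theorem~\ref{thm:steals} into \eqref{eq:time}. \qed
\end{proof}

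\begin{remark}
The numbering and the tasks $x_r$ depend on the whole execution, but we never condition on them. The values $p_t(x)$ are defined for all tasks first, and $\Lambda$ bounds all exposures at once, so we may choose the tasks in hindsight. Nor do we condition on the assumption. If only some executions satisfy it, then \eqref{eq:main} holds in each of those.
\end{remark}

We close the section with scalability. Without the assumption, Theorem~\ref{thm:time} gives $T_P\approx T_1/P$ only when $P\ll\sqrt{T_1/T_\infty}$, as noted in \cite{SLS}. For larger $P$, charging steal-backs to work \cite[Theorem~5]{SLS} gives $2T_1/P+O(T_\infty)$. Inequality \eqref{eq:back} shows that $T_P\approx T_1/P$ in the whole range $P\ll T_1/T_\infty$, just as for ordinary work stealing.

\begin{theorem}\label{thm:sqrt}
Without the even distribution of free agents assumption, the expected running time is $T_1/P+O\bigl(T_\infty+\sqrt{T_1T_\infty/P}\bigr)$.
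\end{theorem}

\begin{proof}
Suppose that there are $B$ live steal-backs, made from lists with $m_1,\dots,m_B$ live entries. Summing \eqref{eq:back} over steps and processors gives $\sum_j1/m_j\leq P\Lambda$. During the $j$th live steal-back, $m_j$ units of work are done on the thief's own tree, so $\sum_jm_j\leq T_1$. By the Cauchy--Schwarz inequality, $B^2\leq P\Lambda T_1$. Thus
\[
T_P\leq T_1/P+4\Lambda+\sqrt{\Lambda T_1/P}.
\]
Take expectations, using $\E[\sqrt\Lambda\,]\leq\sqrt{\E[\Lambda]}$ and Lemma~\ref{lem:moment}. \qed
\end{proof}

\section{Other Strategies}
\label{sec:other}

Neither lemma depends on the distribution of the victims, so the argument adapts to other stealing rules. In the \textit{hashing} variant of \cite{SLS}, a general steal picks a uniformly random owner and then a uniformly random processor working on that owner's tree. Guarantees for this variant are asked for in \cite[Section~6]{SLS}.

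\begin{theorem}
Theorems~\ref{thm:steals} and~\ref{thm:time} hold for the hashing variant, under the same hypotheses.
\end{theorem}

\begin{proof}
Only the count of general steals changes. Suppose that the owners in step $t$ are $1,\dots,k$. At least $k/2$ of them have at most $2P/k$ processors working on their tree. For each such owner $r$, a general steal picks the holder of $x_r$ with probability at least $1/(2P)$, so $p_t(x_r)\geq1-e^{-g_t/(2P)}\geq g_t/(4P)$. Therefore
\[
\sum_{r=1}^k\frac{p_t(x_r)}{r}\geq\frac k2\cdot\frac1k\cdot\frac{g_t}{4P}=\frac{g_t}{8P}.
\]
Summing over $t$ bounds the general steals, and hence the stale steal-backs, by $8H_PP\Lambda$. The two bounds on $A$ in the proof of Theorem~\ref{thm:steals} thus hold with $16H_P$ in place of $4$. \qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The bounds that \cite{SLS} obtains from delay sequences all follow from one estimate on the largest exposure of a task. Two questions remain open here.
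\begin{itemize}
\item The factor $\lg P$ in Theorem~\ref{thm:steals} comes only from the live steal-backs. Is it necessary under the even distribution of free agents assumption?
\item Does hashing achieve expected time $T_1/P+O(T_\infty\lg P)$ without the assumption?
\end{itemize}

\begin{thebibliography}{8}

\bibitem{ABP}
Arora, N.S., Blumofe, R.D., Plaxton, C.G.: Thread scheduling for multiprogrammed multiprocessors. In: SPAA, pp. 119--129 (1998)

\bibitem{BL}
Blumofe, R.D., Leiserson, C.E.: Scheduling multithreaded computations by work stealing. Journal of the ACM 46(5), 720--748 (1999)

\bibitem{F}
Freedman, D.: Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Annals of Probability 1(6), 910--925 (1973)

\bibitem{GNS}
Gu, Y., Napier, Z., Sun, Y.: Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994 (2021)

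\bibitem{KQ}
Kuszmaul, W., Qi, Q.: The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077 (2021)

\bibitem{S}
Suksompong, W.: Bounds on multithreaded computations by work stealing. M.Eng. thesis, Massachusetts Institute of Technology (2014)

\bibitem{SLS}
Suksompong, W., Leiserson, C.E., Schardl, T.B.: On the efficiency of localized work stealing. Information Processing Letters 116(2), 100--106 (2016). Numbering follows arXiv:1804.04773

\bibitem{TGT}
Tchiboukdjian, M., Gast, N., Trystram, D.: Decentralized list scheduling. arXiv:1107.3734 (2011)

\end{thebibliography}

\end{document}
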